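# On the Generalization Analysis of Adversarial Learning under Smooth Deformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing generalization bounds for non-additive attacks grow with the dimension of the noise set or with the size of the model. They are informative for rotations. For smooth deformations, which give each pixel its own displacement, they are no better than counting pixels. We determine the worst-case generalization error of norm-bounded linear classifiers under such attacks, up to subpolynomial factors. For images with $d$ pixels, $K$ classes, $n$ examples and displacements of $\beta$ pixels, it is
$$\min\Big\{1,\ \beta\sqrt{K/n},\ (\beta^2/n)^{1/4},\ \sqrt{d/n}\Big\}.$$
For volumes, the best resolution-independent rate is $n^{-1/3}$, even with two classes. The upper bound holds for every attack that acts independently on distant regions, whatever the dimension of its noise set. It extends to convolutional networks and gives fast rates. The lower bound shows that a deformation can make a linear classifier decode an error-correcting code stored in its weights.

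## 1. Introduction

A classifier can be fooled by moving pixels as well as by adding noise to them. Small rotations often suffice (Engstrom et al., 2019), and smooth flow fields give the attacker far more freedom (Xiao et al., 2018; Alaifari et al., 2019). This paper asks how many examples are needed before robustness to deformations on a training set implies robustness on new data.

Mustafa et al. (2022) initiated the generalization analysis of non-additive attacks. For a noise set of dimension $k$, their bound is $\tilde O(\sqrt{k/n})$. They concluded that the complexity of the noise set is the important quantity, and asked whether its cost can be reduced by exploiting the interaction between the attack and the model. Deformations are the natural test of this question. An affine map has a few parameters, but a flow field on an image with $d$ pixels has $2d$, and the bound becomes $\tilde O(\sqrt{d/n})$.

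We answer the question for deformations. Our contributions are as follows.

- We replace the dimension of the noise set by the *range* of the attack, the distance beyond which it can act on two regions independently. The resulting bound does not grow with the resolution, even logarithmically.
- We prove a matching lower bound for flow attacks on linear classifiers. It determines the exponents of the sample size, the resolution, the displacement and the number of classes simultaneously.
- We find a change of rate between images and volumes. For a fixed displacement and number of classes, the resolution-independent rate is $n^{-1/2}$ for images and $n^{-1/3}$ for volumes.
- We show that, on images, no bound that is polylogarithmic in both $d$ and $K$ can decay polynomially faster than $n^{-1/4}$.
- We derive bounds for convolutional networks with a dense output layer, and optimistic bounds.

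Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main theorems, which Section 5 applies. Section 6 gives fast rates and Section 7 concludes. All proofs are in the appendix.

## 2. Related Work

**Adversarial attacks** Flow attacks were introduced by Xiao et al. (2018) and Alaifari et al. (2019). We use the threat model of Ruoss et al. (2021), which bounds each displacement and the difference between neighboring displacements.

**Defenses** Adversarial training minimizes the worst-case training loss (Madry et al., 2018). Some special learners have guarantees against arbitrary attacks. These include the robust perceptron on separable data (Montasser et al., 2020) and ensemble methods (Attias & Hanneke, 2023; Montasser, 2026; Hanneke & Shaeiri, 2026). We study bounds that hold uniformly over a class and therefore certify a model however it was trained.

**Generalization Analysis of Adversarial Learning** For linear classifiers under additive attacks, Yin et al. (2019) and Awasthi et al. (2020) use a closed form for the optimal perturbation. No such formula is available for flows, and the closely related problem of elastic image matching is NP-complete (Keysers & Unger, 2003). Mustafa et al. (2022) cover the noise set. Wei & Ma (2020) and Xiao et al. (2022; 2024) cover the weights, at the cost of dimension factors or entrywise $\ell_1$-norms. For Frobenius-bounded linear classifiers under flows, none of these bounds improves on $\sqrt{d/n}$. We know of no earlier lower bound for this problem beyond the non-adversarial one.

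**Techniques** Our upper bound combines shifted grids (Hochbaum & Maass, 1985; Baker, 1994) with chaining. Its gluing condition is known in symbolic dynamics as strong irreducibility. The comparison of a surface term with a volume fluctuation, which singles out dimension two, also appears in Imry & Ma (1975) and Ajtai et al. (1984). Our lower bound draws on three ideas: encoding logic in image matching (Keysers & Unger, 2003), the sum-check protocol over tensor codes (Lund et al., 1992; Meir, 2013), and the use of codes to defeat uniform convergence for convex losses (Feldman, 2016).

## 3. Problem Setup

Signals live on the grid $\Omega=[N]^q$, which has $d=N^q$ pixels. We assume $q\ge2$. Images have $q=2$ and volumes have $q=3$. For $P\subset\mathbb Z^q$, the vector $w_P$ agrees with $w$ on $P$ and vanishes elsewhere. Unmarked norms are Euclidean, and unmarked distances between pixels are in $\ell_\infty$.

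An attack is a map $A:\mathcal X\times\mathcal B\to(\mathbb R^\nu)^\Omega$, where $\mathcal B$ is the noise set and $\nu$ is the number of channels. We consider linear classifiers with $K\ge2$ classes,
$$\mathbb W=\Big\{W=(W_1,\dots,W_K):\ \sum_k\|W_k\|^2\le\Lambda^2\Big\}.$$
The *robust margin* of $W$ is
$$M_W(x,y)=\inf_{\delta\in\mathcal B}\ \min_{y'\ne y}\ \langle W_y-W_{y'},A(x,\delta)\rangle ,$$
and $\mathcal M=\{M_W:W\in\mathbb W\}$. For $\rho>0$, let $\varphi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. The adversarial risk is $R_{\rm adv}(W)=\mathbb E\,\varphi_\rho(M_W(x,y))$. Its empirical version on an i.i.d. sample $S$ of size $n$ is $\hat R_{\rm adv}(W)$. We write $\mathcal N_\infty(\gamma,\mathcal M,S)$ for the covering number in the maximum norm over $S$, and we make the usual measurability assumptions.

**Flow attack** Let $\nu=1$. For a displacement bound $\beta\ge1$ and a smoothness parameter $\lambda>0$, the noise set is
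$$\mathcal B=\big\{\delta:\Omega\to[-\beta,\beta]^q\ :\ \|\delta_u-\delta_{u'}\|_\infty\le\lambda\|u-u'\|_1\ \text{ for all }u,u'\big\}.\tag{1}$$
The signal is resampled by multilinear interpolation:
$$A(x,\delta)_u=\sum_{u'\in\Omega}x_{u'}\prod_{j=1}^q\max\{0,\,1-|u_j+\delta_{u,j}-u'_j|\}.\tag{2}$$
For $q=2$, this is the interpolation used by Mustafa et al. (2022), with a flow in place of a linear map.

## 4. Main Results

We begin with the property that replaces the dimension of the noise set.

**Definition 4.1 (Finite range).** Let $b$ be a positive integer, and let $P^+\subset\mathbb Z^q$ be the set of points within distance $b$ of $P$. An attack has *range* $b$ and *energy* $\Psi$ if the following hold for every $x$.

1. If $P,P'\subset\Omega$ are at distance greater than $b$ and $\delta,\delta'\in\mathcal B$, then some $A(x,\delta'')$ agrees with $A(x,\delta)$ on $P$ and with $A(x,\delta')$ on $P'$.
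2. There is $\psi(x)\in\ell_2(\mathbb Z^q)$ with $\|\psi(x)\|\le\Psi$ such that $\|A(x,\delta)_P\|\le\|\psi(x)_{P^+}\|$ for all $P$ and $\delta$.

Our bounds are expressed through the effective dimension and the rate
$$D_b(\gamma)=\min\{d,(b/\gamma)^q\}\cdot\min\{K,\gamma^{-2}\},\qquad r_n(b)=\max_{0<\gamma\le1}\gamma\min\Big\{1,\sqrt{D_b(\gamma)/n}\Big\}.$$
For $1\le b\le N$, the rate has the closed form
$$r_n(b)=\min\Big\{1,\ b\Big(\frac Kn\Big)^{1/q},\ \Big(\frac{b^q}{n}\Big)^{1/(q+2)},\ \frac bN\sqrt{\frac{Kd}{n}},\ \sqrt{\frac dn}\Big\}.\tag{3}$$

**Lemma 4.2.** *Suppose the attack has range $b$ and energy $\Psi$. There is $C$, depending only on $q$, such that for every sample $S$ of size $n$ and every $\gamma\in(0,1]$,*
$$\log\mathcal N_\infty(\gamma\Lambda\Psi,\mathcal M,S)\le C\nu\,D_b(\gamma)\log^7(2nK/\gamma).$$

**Theorem 4.3.** *Under the same assumption, with probability at least $1-\eta$, every $W\in\mathbb W$ satisfies*
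$$R_{\rm adv}(W)\le\hat R_{\rm adv}(W)+C\sqrt\nu\,\frac{\Lambda\Psi}{\rho}\,r_n(b)\log^{9/2}(2nK)+3\sqrt{\frac{\log(2/\eta)}{2n}}.$$

**Remark 4.4.** The theorem needs neither a finite-dimensional noise set nor continuity in the noise. Its proof lets the attacker treat cubes of side $s$ separately, and then doubles $s$ repeatedly. Each doubling changes the score by a seam term of relative size $b/s$, which depends on about $s^q$ weights per cube and class. For fixed $K$, this scale contributes about $(b/s)\sqrt{s^q/n}$. All scales contribute equally for images, whereas large scales dominate for volumes.

Our second theorem shows that flows attain this effective dimension.

**Theorem 4.5.** *Let $0<\lambda\le1/100$ and $\epsilon>0$. There is $c=c(q,\lambda,\epsilon)\in(0,1)$ for which the following holds under the flow attack. Suppose $300q\le\beta\le cN$ and $\beta/N\le\gamma\le1$, and put $\xi=c(\gamma/\beta)^\epsilon$. Then there are*
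$$m\ge\max\{2,\ \xi D_\beta(\gamma)\}$$
*examples $(x_i,y_i)$, with nonnegative pixels and $\|x_i\|\le\Psi$, such that for every $\sigma\in\{-1,1\}^m$ some $W\in\mathbb W$ satisfies*
$$\sigma_iM_W(x_i,y_i)\ge\xi\gamma\Lambda\Psi\qquad\text{for all }i.$$

**Remark 4.6.** Without an attack, a binary linear classifier shatters $O(\gamma^{-2})$ points at normalized margin $\gamma$. Flows raise this number to about $(\beta/\gamma)^q$. In the proof, the weights store an encoding of $\sigma$, and the signal $x_i$ describes a circuit that reads its $i$-th bit. The flow supplies the intermediate values of the computation, and the code makes a false computation lose a substantial part of the score.

## 5. Applications

### 5.1. Regularized Multi-class Linear Classifiers

We first check that flows satisfy Definition 4.1.

**Lemma 5.1.** *If $\lambda\le1/(2q)$ and $\|x\|\le\Psi$ on $\mathcal X$, the flow attack has range $\lceil2\beta/\lambda\rceil$ and energy $2^q\Psi$.*

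Define the worst-case generalization error under flows by
$$\mathrm{Gap}_n=\sup_{\mathcal D}\ \mathbb E\sup_{W\in\mathbb W}\big(R_{\rm adv}(W)-\hat R_{\rm adv}(W)\big),$$
where $\mathcal D$ ranges over distributions supported on $\|x\|\le\Psi$. The two main theorems determine this quantity.

**Corollary 5.2.** *If $\lambda\le1/(2q)$, then*
$$\mathrm{Gap}_n\le C(q,\lambda)\,\log^{9/2}(2nK)\,\min\Big\{1,\frac{\Lambda\Psi}\rho r_n(\beta)\Big\}.$$
*Conversely, for $\lambda\le1/100$ and $\epsilon>0$, there is $c=c(q,\lambda,\epsilon)>0$ such that*
$$\mathrm{Gap}_n\ge c\,n^{-\epsilon}\min\Big\{1,\frac{\Lambda\Psi}\rho r_n(\beta)\Big\}$$
*whenever $300q\le\beta\le cN$, $n\ge\beta^q$ and $\rho\ge\Lambda\Psi\beta/N$.*

The condition $n\ge\beta^q$ excludes only cases in which $r_n(\beta)=1$. At high resolution and a fixed normalized margin, the rates are as follows.

| Signal | Fixed $K$ | Many classes ($K=n$) |
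|---|---|---|
| Images | $\beta\,n^{-1/2}$ | $\beta^{1/2}n^{-1/4}$ |
| Volumes | $\beta\,n^{-1/3}$ | $\beta^{3/5}n^{-1/5}$ |

**Remark 5.3.** For images and fixed $K$, the factor $\sqrt d$ obtained from Mustafa et al. (2022) is replaced by the displacement $\beta$. When $\beta$ is a small constant fraction of the side length, the lower bound shows that their rate is essentially optimal, already for binary linear classifiers.

**Remark 5.4.** For linear spatial transformations, Mustafa et al. (2022) obtain the rate $n^{-1/2}$ with logarithmic dependence on both $d$ and $K$. This combination is impossible for flows. With $q=2$, fixed $\beta$ and $d\asymp K\asymp n$, the gap is at least $n^{-1/4-o(1)}$.

**Remark 5.5.** The rate is not monotone in the noise set. Take $q=3$, $K=2$ and fixed $\beta$, and drop the smoothness constraint from (1). Each pixel is then optimized separately, so the worst-case score is linear in the positive and negative parts of $W_1-W_2$. The rate returns to $n^{-1/2}$, uniformly in $d$. Thus no increasing measure of the size of $\mathcal B$ can characterize the generalization error.

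### 5.2. Neural Networks

Let $\Phi_\vartheta$ consist of $L$ convolutional layers with stride one, zero padding and no biases. The activations are coordinatewise, $1$-Lipschitz and vanish at zero. Suppose layer $l$ has operator norm at most $s_l$, the filters have $p$ parameters in total, the receptive field has radius $b'$, and the output has $\nu$ channels. The classifier is $x\mapsto W\Phi_\vartheta(x)$, with a dense output layer $W\in\mathbb W$.

**Corollary 5.6.** *Under any attack of range $b$ and energy $\Psi$, with probability at least $1-\eta$, all such networks satisfy*
$$R_{\rm adv}\le\hat R_{\rm adv}+\frac{C\Lambda\Psi\prod_ls_l}{\rho}\bigg(\sqrt\nu\,r_n(b+2b')\log^{9/2}(2nK)+\sqrt{\frac{p\log(2L)}n}\bigg)+3\sqrt{\frac{\log(2/\eta)}{2n}}.$$

**Remark 5.7.** The output layer has $K\nu d$ parameters, but the bound stays finite as $d\to\infty$. It covers flows, additive $\ell_\infty$-noise of size $\beta'$, and a flow followed by such noise. The added noise leaves the range unchanged and increases the energy by at most $\beta'\sqrt d$, its Euclidean radius.

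## 6. Optimistic Bounds and Fast Rates

The effective dimension also governs the regime of small training error. Let $E(W)=\Pr\{M_W(x,y)\le0\}$, and let $\hat E_\rho(W)$ be the fraction of training examples with $M_W<\rho$.

**Theorem 6.1.** *Suppose the attack has range $b$ and energy $\Psi$, and let $\gamma=\rho/(\Lambda\Psi)\le1$. With probability at least $1-\eta$, every $W\in\mathbb W$ satisfies*
$$E(W)\le\hat E_\rho(W)+2\sqrt{\hat E_\rho(W)\,\Gamma}+4\Gamma,\qquad\Gamma=\frac{C\nu D_b(\gamma)\log^7(2nK/\gamma)+\log(4/\eta)}n.$$

**Remark 6.2.** For flows on images, with fixed $K$ and no training margin errors, the bound is $\tilde O(\beta^2/(\gamma^2n))$. These exponents are optimal. Among the $m$ examples of Theorem 4.5, give $m-1$ mass $\min\{1/(m-1),1/(2n)\}$ each, and give the last example the remaining mass. Some classifier has margin at least $\xi\gamma\Lambda\Psi$ on all observed examples and fails on all others. Its expected error is at least a constant times $\min\{1,m/n\}$.

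## 7. Conclusion

For linear classifiers, the cost of a deformation attack is governed by how far it moves pixels and by the dimension of the grid. We obtained matching exponents for flows, and upper bounds for all finite-range attacks and for convolutional networks.

Our lower bounds concern guarantees that are uniform over the class, so particular algorithms can do better. They lose a factor $n^\epsilon$ and require the displacement to exceed a constant that we have not optimized. One-dimensional time warps remain open, because our circuits use two components of the flow.

## References

Ajtai, M., Komlós, J., and Tusnády, G. On optimal matchings. *Combinatorica*, 1984.

Alaifari, R., Alberti, G. S., and Gauksson, T. ADef: An iterative algorithm to construct adversarial deformations. In *ICLR*, 2019.

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

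Attias, I. and Hanneke, S. Adversarially robust PAC learnability of real-valued functions. In *ICML*, 2023.

Awasthi, P., Frank, N., and Mohri, M. Adversarial learning guarantees for linear hypotheses and neural networks. In *ICML*, 2020.

Baker, B. S. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

Bartlett, P. L. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.

Engstrom, L., Tran, B., Tsipras, D., Schmidt, L., and Madry, A. Exploring the landscape of spatial robustness. In *ICML*, 2019.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Hochbaum, D. S. and Maass, W. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

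Imry, Y. and Ma, S.-K. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 1975.

Keysers, D. and Unger, W. Elastic image matching is NP-complete. *Pattern Recognition Letters*, 2003.

Long, P. M. and Sedghi, H. Generalization bounds for deep convolutional neural networks. In *ICLR*, 2020.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. In *ICLR*, 2018.

Meir, O. IP = PSPACE using error-correcting codes. *SIAM J. Comput.*, 2013.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2018.

Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

Montasser, O., Goel, S., Diakonikolas, I., and Srebro, N. Efficiently learning adversarially robust halfspaces with noise. In *ICML*, 2020.

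Mustafa, W., Lei, Y., and Kloft, M. On the generalization analysis of adversarial learning. In *ICML*, 2022.

Ruoss, A., Baader, M., Balunović, M., and Vechev, M. Efficient certification of spatial robustness. In *AAAI*, 2021.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wei, C. and Ma, T. Improved sample complexities for deep networks and robust classification via an all-layer margin. In *ICLR*, 2020.

Xiao, C., Zhu, J.-Y., Li, B., He, W., Liu, M., and Song, D. Spatially transformed adversarial examples. In *ICLR*, 2018.

Xiao, J., Fan, Y., Sun, R., and Luo, Z.-Q. Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966, 2022.

Xiao, J., Sun, R., Long, Q., and Su, W. J. Bridging the gap: Rademacher complexity in robust and standard generalization. In *COLT*, 2024.

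Yin, D., Ramchandran, K., and Bartlett, P. Rademacher complexity for adversarially robust generalization. In *ICML*, 2019.

## A. Proofs of the Upper Bounds in Section 4

In this appendix, $C$ depends only on $q$, and the $\sigma_i$ are independent random signs. By rescaling, we take $\Lambda=\Psi=1$.

A class $\gamma$-*shatters* $z_1,\dots,z_m$ if there are thresholds $t_i$ such that, for each sign pattern $\sigma$, some $h$ in the class has $\sigma_i(h(z_i)-t_i)\ge\gamma$ for all $i$. The largest such $m$ is $\mathrm{fat}_\gamma$. We use three standard results.

**(T1)** (Mohri et al., 2018; Srebro et al., 2010.) If the functions in $\mathcal G$ are bounded by $2$ in absolute value, then with probability at least $1-\eta$, all $g\in\mathcal G$ satisfy
$$\mathbb E\varphi_\rho(g)-\hat{\mathbb E}\varphi_\rho(g)\le\frac C\rho\inf_{0<\alpha\le2}\Big(\alpha+\int_\alpha^2\sqrt{\frac{\log\mathcal N_\infty(\gamma,\mathcal G,S)}n}\,d\gamma\Big)+3\sqrt{\frac{\log(2/\eta)}{2n}}.$$

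**(T2)** (Dudley's inequality; Vershynin, 2018, Section 8.1.) If $U\subset\mathbb R^m$ contains $0$ and lies in the centered ball of radius $a$, then
$$\Big(\mathbb E\sup_{u\in U}\langle\sigma,u\rangle^2\Big)^{1/2}\le C\int_0^a\sqrt{1+\log\mathcal N(t,U,\|\cdot\|)}\,dt.$$

**(T3)** (Alon et al., 1997.) For a class $\mathcal H$ with values in $[-2,2]$, a finite set $S'$ and $\gamma\le1$,
$$\log\mathcal N_\infty(\gamma,\mathcal H,S')\le C\big(1+\mathrm{fat}_{\gamma/4}(\mathcal H)\big)\log^2(2|S'|/\gamma).$$

We also need an elementary cover.

**Lemma A.1.** *For $t\le1$, the Frobenius unit ball of $K\times k$ matrices has a $t$-cover in the maximum row norm of logarithmic size at most $Ck\min\{K,t^{-2}\}\log(2K/t)$.*

*Proof.* At most $k_0=\min\{K,\lfloor t^{-2}\rfloor\}$ rows have norm above $t$. Choose $k_0$ rows that include them, approximate each in a $t$-net of size at most $(3/t)^k$, and set the others to zero. There are at most $K^{k_0}(3/t)^{kk_0}$ outcomes. □

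*Proof of Lemma 4.2.* Put $V(w,x)=\sup_\delta\langle w,A(x,\delta)\rangle$. Then
$$M_W(x,y)=-\max_{y'\ne y}V(W_{y'}-W_y,x).$$
It therefore suffices to cover
$$\mathcal H=\{(x,y,y')\mapsto V(W_{y'}-W_y,x):W\in\mathbb W\}$$
on at most $nK$ triples. The function $V$ is positively homogeneous in $w$. The second condition in Definition 4.1 gives
$$|V(w,x)-V(w',x)|\le\|w-w'\|\,\|\psi(x)_{P^+}\|\quad\text{if }w-w'\text{ is supported in }P.\tag{4}$$
The first condition gives, by induction,
$$V(w_{P_1\cup\dots\cup P_k},x)=\sum_iV(w_{P_i},x)\quad\text{if the }P_i\text{ are at pairwise distances greater than }b.\tag{5}$$

By (4) and Lemma A.1, $\mathcal H$ has a $\gamma$-cover of logarithmic size at most $C\nu d\min\{K,\gamma^{-2}\}\log(2K/\gamma)$. In view of (T3), it remains to prove
$$\mathrm{fat}_\gamma(\mathcal H)\le C\nu(b/\gamma)^q\min\{K,\gamma^{-2}\}\log^5(2K/\gamma).\tag{6}$$

*Step 1: decomposition over scales.* Let $\mathcal Q_s$ be the set of all integer translates of $\{0,\dots,s-1\}^q$, and define
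$$V_s(w,x)=s^{-q}\sum_{P\in\mathcal Q_s}V(w_P,x).$$
For $s\ge N$, exactly $(s+N-1)^q$ of these cubes meet $\Omega$, and $(s-N+1)^q$ contain it. Hence $V_s\to V$ as $s\to\infty$.

For $j\ge0$, write $s=2^jb$ and $\theta=2^{-j}$, and let $P\in\mathcal Q_s$. If $j=0$, put $\Delta_P(w,x)=V(w_P,x)$. If $j\ge1$, put
$$\Delta_P(w,x)=V(w_P,x)-\sum_{P'}V(w_{P'},x),$$
where $P'$ runs over the $2^q$ cubes obtained by halving $P$ along every axis. Each cube of side $s/2$ arises from exactly $2^q$ cubes of side $s$. Thus $F_j:=s^{-q}\sum_{P\in\mathcal Q_s}\Delta_P$ equals $V_s-V_{s/2}$ for $j\ge1$, and
$$V=\sum_{j\ge0}F_j.$$

*Step 2: seam estimates.* For $j=0$, let $E=P$. For $j\ge1$, let $E$ consist of the points of $P$ that have some coordinate in $\{s/2,\dots,s/2+b-1\}$, measured from the lowest corner of $P$. The sets $P'\setminus E$ are at pairwise distances greater than $b$. By (5), $\Delta_P(w_{P\setminus E},x)=0$. This identity is trivial for $j=0$.

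Define
$$|w|_P^2=\|w_E\|^2+\theta\|w_P\|^2,\qquad a_P(x)^2=\|\psi(x)_{E^+}\|^2+\theta\|\psi(x)_{P^+}\|^2.$$
Applying (4) on $E$ and on $P$, respectively, gives
$$|\Delta_P(w,x)|\le C|w|_P\,a_P(x),\qquad|\Delta_P(w,x)-\Delta_P(w',x)|\le C\theta^{-1}|w-w'|_P\,a_P(x).\tag{7}$$
We have $|E^+|\le C\theta s^q$ and $|P^+|\le Cs^q$. Summing over all translates therefore yields
$$s^{-q}\sum_P|w|_P^2\le C\theta\|w\|^2,\qquad s^{-q}\sum_Pa_P(x)^2\le C\theta.\tag{8}$$
By (7), (8) and Cauchy–Schwarz,
$$|F_j(w,x)|\le C2^{-j}\|w\|.\tag{9}$$

*Step 3: complexity of one scale.* Fix triples $(x_i,y_i,y_i')$ for $i\le m$. Put $|W|_P^2=\sum_k|W_k|_P^2$ and $\bar a_P^2=\sum_ia_P(x_i)^2$, and let
$$\zeta_P=\sup_{|W|_P\le1}\Big|\sum_i\sigma_i\Delta_P(W_{y_i'}-W_{y_i},x_i)\Big|.$$
The norm $|\cdot|_P$ is Euclidean on a space of dimension at most $\nu s^q$. By (7), the coefficient vectors in this supremum have norm at most $C\bar a_P$. Also by (7), a $\theta t$-cover from Lemma A.1 induces a $Ct\bar a_P$-cover of these vectors. Hence (T2) gives
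$$\begin{aligned}(\mathbb E\zeta_P^2)^{1/2}&\le C\bar a_P\int_0^1\sqrt{\nu s^q\min\{K,(\theta t)^{-2}\}\log\frac{2K}{\theta t}}\,dt\\&\le C\bar a_P\sqrt{\nu s^q\min\{K,\theta^{-2}\}}\,\log^{3/2}(2K/\theta).\end{aligned}$$
For the last inequality, split the integral at $t=\min\{1,1/(\theta\sqrt K)\}$. Homogeneity, Cauchy–Schwarz and (8) now imply
$$\begin{aligned}\mathbb E\sup_{W\in\mathbb W}\sum_i\sigma_iF_j(W_{y_i'}-W_{y_i},x_i)&\le C\sqrt\theta\,\Big(s^{-q}\sum_P\mathbb E\zeta_P^2\Big)^{1/2}\\&\le C\sqrt{m\nu b^q\min\{K\theta^{2-q},\theta^{-q}\}}\,\log^{3/2}(2K/\theta).\end{aligned}\tag{10}$$

*Step 4: summation.* Suppose the triples are $\gamma$-shattered. Then $\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ih(x_i,y_i,y_i')\ge\gamma m$. By (9), we can choose $J$ with $2^{-J}\asymp\gamma$ so that the scales $j>J$ contribute at most $\gamma m/2$. The right side of (10) is nondecreasing in $j$ because $q\ge2$. Summing it over $j\le J$ gives
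$$\frac{\gamma m}2\le C\gamma\sqrt{m\nu(b/\gamma)^q\min\{K,\gamma^{-2}\}}\,\log^{5/2}(2K/\gamma),$$
which proves (6). □

*Proof of Theorem 4.3.* Write $r=r_n(b)$ and note that $r\ge n^{-1/2}$. If $r=1$, take $\alpha=2$ in (T1). Otherwise take $\alpha=r$. For $r<\gamma\le1$, the definition of $r$ forces $\sqrt{D_b(\gamma)/n}\le r/\gamma$. For $\gamma>1$, use a cover of radius $1$. By Lemma 4.2, the integral is at most $C\sqrt\nu\,r\log^{9/2}(2nK)$. □

*Proof of (3).* The function $f(\gamma)=\gamma\sqrt{D_b(\gamma)/n}$ is nondecreasing up to $b/N$ and nonincreasing afterwards. The maximum of $\min\{\gamma,f(\gamma)\}$ on $(0,1]$ is therefore $\min\{1,f(b/N),\gamma^*\}$, where $\gamma^*$ solves $(b/\gamma)^q\min\{K,\gamma^{-2}\}=n$. Here $\gamma^*$ is the minimum of the second and third terms in (3), and $f(b/N)$ is the minimum of the last two. □

## B. Proof of the Lower Bound in Section 4

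Constants may now depend on $q,\lambda,\epsilon$. Put $\Theta=\lceil12/\lambda\rceil$, so that $\Theta\ge1200$ and $12\le\lambda\Theta\le13$. Let $t^*$ be the largest power of two with $300qt^*\le\beta$.

We will use McShane's extension formula. A flow that satisfies the constraints in (1) on a subset $P$ extends to a member of $\mathcal B$ by
$$\delta_{u,j}=\min\Big\{\beta,\ \min_{u'\in P}\big(\delta_{u',j}+\lambda\|u-u'\|_1\big)\Big\}.\tag{11}$$

### B.1. Flows Simulate Circuits

A *node* $v$ of *size* $t_v\in\{1,2,4,\dots,t^*\}$ is a closed axis-parallel cube with integer center and side $200h_v$, where
$$g_v=qt_v,\qquad h_v=\Theta g_v.$$
A *circuit* consists of the following data.

- **Nodes.** They lie in $[1,N]^q$ and have disjoint interiors. One node of size $t^*$ is the *root*.
- **Edges.** An edge $e=vv'$ may join two nodes that have a facet center in common and whose sizes differ by a factor of at most two. We identify $e$ with the axis-parallel segment between their centers and put $g_e=\min\{g_v,g_{v'}\}$. Every node has between one and four edges.
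- **States.** Each node has a nonempty list of at most four states, numbered from $0$. A state assigns a bit to each incident edge.
- **Values.** Each node has a value $\mu_v\ge t_v^q$. It is *heavy* if the inequality is strict. Heavy nodes must have size $t^*$.
- **Memory.** Some nodes, of size and value $1$, are *memory nodes*. Each stores a bit and has one edge and two states. State $a\in\{0,1\}$ puts $a$ on the edge.

An assignment of states to a set of nodes is *consistent* if it agrees on every edge within the set and gives each memory node in the set its stored bit. A *repair* is a set of nodes that either contains the root or, when deleted, leaves the component of the root with a consistent assignment. Its value is the sum of the values of its nodes.

**Lemma B.1.** *Consider a circuit whose nodes have total volume $U$ and whose heavy nodes have total value $U'$. For each $\chi>0$, there are nonnegative vectors $x$ and $w=w^0+w^{\rm mem}$, supported in the nodes, and a number $T$ with the following properties.*

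*(a) The signal $x$ does not depend on the stored bits. The vector $w^{\rm mem}$ does not depend on the state lists. Both $w^0$ and $T$ depend on neither.*

*(b) We have $\|x\|^2\le C(\chi^2U+U')$, $\|w^0\|^2\le C(\chi^{-2}U+U')$ and $0\le T\le C(U+U')$. The vector $w^{\rm mem}$ has one nonzero entry per memory node, equal to $1/\chi$. Each such entry contributes at most $1$ to $\langle w^{\rm mem},A(x,\delta)\rangle$.*

*(c) If the whole circuit has a consistent assignment, then $\langle w,A(x,\delta)\rangle=T$ for some flow $\delta$.*

*(d) For every flow $\delta$, there is a repair of value at most $T-\langle w,A(x,\delta)\rangle$.*

*Proof.* **Construction.** Let $e$ be an edge at $v$, and let $p$ be the point of $e$ at distance $ih_v$ from the center of $v$, where $0\le i\le100$. For a state $a$ that puts the bit $z$ on $e$, define the displacement
$$\phi_p(a)=\big((100-i)\,a\,g_v,\ \ i\,z\,g_e,\ \ 0,\dots,0\big).\tag{12}$$
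At the center of the node this records the state. At the facet it records only the bit.

The points with $i\in\{0,\dots,99\}$ are the *probes* of $v$, with the center counted once. They inherit the parameters $t,g,h,\mu$ of $v$. Every probe is at distance at least $h_p$ from the other probes of its node and from the boundary of that node. Hence distinct probes satisfy
$$\|p-p'\|_\infty\ge\max\{h_p,h_{p'}\}\ge1200\max\{g_p,g_{p'}\}.\tag{13}$$

The *site* of $p$ is $S_p=p+\{0,\dots,t_p-1\}^q$. Its *targets* are the sets $S_p+\phi_p(a)$, one for each state $a$. We make one exception. If $p$ is the center of a memory node storing $z$, its site is $\{p-\phi_p(z)\}$ and its only target is $\{p\}=S_p+\phi_p(z)$.

Sites lie within $\ell_1$-distance $101g_p\le h_p/10$ of their probes, and targets lie within distance $301g_p$. By (13), different probes have disjoint sites and disjoint targets.

For a non-heavy node, put $w=1/\chi$ on its sites and $x=\chi$ on its targets. For a heavy node, use $\sqrt{\mu_v/t_v^q}$ for both. All other entries are zero. Let $w^{\rm mem}$ be the part of $w$ on the exceptional sites, and let $T=\sum_p\mu_p$. Each node has at most $400$ probes, each with at most four targets. This gives (a) and the bounds on the norms and on $T$.

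**Which targets a site can reach.** Say that $u\in S_p$ *touches* a target if $u+\delta_u$ is at distance less than $1$ from one of its pixels. Since $101+650+1+301<1200$, inequality (13) implies the following.

> (∗) If $u\in S_p$ touches a target of $p'$ and $\|\delta_u\|_\infty\le650\max\{g_p,g_{p'}\}$, then $p'=p$.

Because $\beta<600qt^*$, the displacement condition is automatic when either probe has size $t^*$. Thus heavy sites touch only their own targets, and no other site touches a heavy target. The *reward* $\sum_{u\in S_p}w_uA(x,\delta)_u$ of each probe therefore lies in $[0,\mu_p]$. This completes (b).

**Proof of (c).** A consistent assignment defines, through (12), a continuous function $\phi$ on the union of the edges. Along each edge it is $(3/\Theta)$-Lipschitz. For two points on the same edge, or on edges that share a node, the $\ell_1$-distance equals the distance along those edges.

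Now suppose $e$ and $e'$ share no node. The open neighborhood of $e$ of radius $100\Theta g_e$ lies in its two nodes, and likewise for $e'$. The two edges are therefore at distance at least $100\Theta\max\{g_e,g_{e'}\}$. On $e$, the function $\phi$ takes values in $[0,600g_e]^q$. It follows that $\phi$ is globally $(6/\Theta)$-Lipschitz from $\ell_1$ to $\ell_\infty$.

Set $\delta=\phi(p)$ on $S_p$. By (13), the $\ell_1$-distance between two sites is at least half that between their probes. Hence $\delta$ has Lipschitz constant at most $12/\Theta\le\lambda$. Its magnitude is at most $300qt^*\le\beta$, so (11) extends it to a flow. Every site lands exactly on one of its targets, and the total reward is $T$.

**Proof of (d).** Call a node *broken* if one of its probes has reward zero. The total value of the broken nodes is at most $T-\langle w,A(x,\delta)\rangle$. We show that they form a repair. We may assume that the root is unbroken. Let $\mathcal R$ be its component among the unbroken nodes. Every probe of $\mathcal R$ has a site pixel that touches some target.

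If a pixel $u\in S_p$ touches $S_p+\phi_p(a)$, then $\|\delta_u-\phi_p(a)\|_\infty\le t_p$. Also $\|\delta_p-\delta_u\|_\infty\le101\lambda g_p\le2g_p$. Therefore
$$\|\delta_p-\phi_p(a)\|_\infty\le3g_p.\tag{14}$$

We claim that the site of every probe of $\mathcal R$ touches one of its own targets. For the root, this follows from (∗). Suppose it holds for $p$, and let $p'$ be a probe of $\mathcal R$ next to $p$ along an edge. Then $g_p\le2g_{p'}$ and $\|p-p'\|_1\le3h_{p'}$. By (14), each $u\in S_{p'}$ satisfies
$$\|\delta_u\|_\infty\le303g_p+39g_{p'}+2g_{p'}\le650g_{p'}.$$
So (∗) applies to $p'$, and the claim follows by connectivity.

For each probe of $\mathcal R$, choose a state whose target is touched. Give each node the state of its central probe. Memory nodes then receive their stored bits. It remains to show that the bit on an edge $e=vv'$ of $\mathcal R$ does not change from one probe to the next.

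First let $p,p'$ be consecutive probes in the same node $v$, with states $a,a'$. By (12), (14) and $\lambda h_v\le13g_v$,
$$\|\phi_{p'}(a')-\phi_{p'}(a)\|_\infty\le(3+13+3+3)g_v=22g_v.$$
If the two states put different bits on $e$, the left side would be at least $\max\{100-i,\ i/2\}g_v\ge33g_v$, where $i$ is the index of $p'$. So the bits agree.

Next let $p,p'$ be the last probes on the two sides of the facet, with bits $z,z'$. Comparing second coordinates gives
$$99g_e|z-z'|\le(3+13)(g_v+g_{v'})\le48g_e,$$
so $z=z'$. The assignment on $\mathcal R$ is consistent. □

### B.2. A Circuit That Reads One Bit

Let $Q\ge16$ be a constant, fixed later, such that $Q/4$ is a power of $2^q$. Put $k=Q/8$. There is a matrix $G\in\mathbb F_2^{Q\times k}$ such that $Gz$ has at least $Q/4$ nonzero entries for every $z\ne0$. Indeed, by Hoeffding's inequality, a random matrix fails with probability at most $2^ke^{-Q/8}<1$.

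**Lemma B.2.** *Let $H\ge1$ and $s=(2Q)^{H/q}\ge\beta$. There is an arrangement of nodes, edges and values in a cube of side $Cs$, with $Q^H$ memory nodes and total heavy value at most $Cs^{q+1}/\beta$, with the following property. Each array $\tau:[k]^H\to\mathbb F_2$ determines stored bits, and each query $i\in[k]^H$ determines state lists, so that:*

- *if $\tau(i)=1$, the circuit has a consistent assignment;*
- *if $\tau(i)=0$, every repair has value at least $(Q/4)^H$.*

*Proof.* Put $R_l=(Q/4)^l$ and $t_l=\min\{t^*,R_l^{1/q}\}$. Let $\ell_l$ be the side of a node of size $t_l$, and let $j(l)=1+(l\bmod q)$.

**Layout.** We build modules recursively. A level-$l$ module has a *port*. This is a node of size $t_l$ whose lower facet along axis $j(l)$ lies on the boundary of the module's bounding box. A level-$0$ module is a single memory node.

For $l\ge1$, position the level-$(l-1)$ module with the center of its port facet at the origin. It then lies in the half-space $u_{j(l-1)}\ge0$. Let $\Pi$ be the least multiple of $\ell_l$ that is at least its width along axis $j(l)$. The level-$l$ module has three parts.

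1. *Children.* For each $a\in[Q]$, place a copy of the level-$(l-1)$ module translated by $a\Pi$ along axis $j(l)$.
2. *Stems.* From each child's port, run a straight path of nodes in the negative direction of axis $j(l-1)$. Their sizes are the powers of two strictly between $t_{l-1}$ and $t_l$, in increasing order. This path may be empty, and its length is less than $\ell_l$.
3. *Crossbar.* Immediately beyond the stems, stack $k$ adjacent rows of nodes of size $t_l$, continuing in the same direction. Each row is a path parallel to axis $j(l)$, with centers at coordinates $0,\ell_l,\dots,Q\Pi$ on that axis. At coordinate $a\Pi$, join the $k$ rows by a column of edges, and continue this column through the stem to child $a$.

The new port is the node at coordinate $0$ in the row nearest the children. The children have disjoint interiors by the choice of $\Pi$. The stems and the crossbar lie in the opposite half-space, and the stems are disjoint because $\Pi\ge\ell_l$.

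Finally, attach the root to the port of the level-$H$ module by a straight stem, whose sizes are the powers of two strictly between $t_H$ and $t^*$.

Assign level $l$ to the crossbar of a level-$l$ module and to the stem attached to its port. Memory nodes have level $0$, and the root has level $H$. A node of level $l$ receives the value $\mu_v=\max\{t_v^q,R_l\}$. Since $t_v\ge t_l$, heavy nodes have size $t^*$. Every heavy node other than the root belongs to a crossbar.

**Size.** Passing to level $l$ adds at most $Q\ell_l$ to each side of the bounding box, and then multiplies side $j(l)$ by at most $2Q$. Each side is multiplied once in every $q$ levels, and $\ell_l\le C(Q/4)^{l/q}$. Every side of the level-$H$ module is therefore at most
$$\sum_{l=0}^HQ\ell_l(2Q)^{1+(H-l)/q}\le Cs\sum_{l\ge0}8^{-l/q}\le Cs.$$
The root and its stem add at most $C\beta\le Cs$.

A crossbar of heavy nodes contains at most $Cs/\beta$ nodes, and there are $Q^{H-l}$ modules of level $l$. The total heavy value, including the root, is thus at most
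$$C\frac s\beta\sum_{l=0}^HQ^{H-l}R_l\le C\frac s\beta Q^H\le\frac{Cs^{q+1}}\beta.$$

**Storage and queries.** A level-$l$ module stores an array $\tau:[k]^l\to\mathbb F_2$. At level $0$, this is the stored bit. For $l\ge1$, child $a$ stores the array
$$i'\mapsto\sum_{j=1}^kG_{aj}\,\tau(j,i').$$
When the module receives the query $(j_0,i')$, all its children receive the query $i'$. Label its rows by $[k]$ so that the row containing the port has label $j_0$.

Each row carries one bit along all its edges, including the outgoing edge of the port. Each stem also passes a bit unchanged. The node in row $j$ and column $a$ has states $(z,\pi)\in\mathbb F_2^2$. Such a state puts $z$ on the row edges, $\pi$ on the column edge away from the child, and $\pi+G_{aj}z$ on the column edge toward the child. In the farthest row we require $\pi=0$. Thus, if the rows carry $z\in\mathbb F_2^k$, then child $a$ is presented with $(Gz)_a$. The root has a single state, which puts $1$ on its edge.

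The *correct bit* of a module is its stored array evaluated at its query. If $\tau(i)=1$ at the top, let the rows of every module carry that module's vector $z^*=(\tau(j,i'))_{j\in[k]}$. Every child is then presented with its correct bit, and the assignment is consistent.

**Cost of a false answer.** Fix a repair that does not contain the root, and a consistent assignment on the remaining component $\mathcal R$ of the root. We prove the following by induction on $l$.

> If a node of $\mathcal R$ presents the wrong bit to a level-$l$ module, then the repair has value at least $R_l$ within that module and its stem.

The stem and the crossbar, or the memory node if $l=0$, form a connected set of nodes of value at least $R_l$. If one of them is deleted, we are done. Otherwise they all lie in $\mathcal R$. For $l=0$, this contradicts consistency. For $l\ge1$, the rows carry a vector $z$ with $z_{j_0}\ne z^*_{j_0}$. Then $Gz$ and $Gz^*$ differ in at least $Q/4$ coordinates, so at least $Q/4$ children are presented with wrong bits. These children and their stems are disjoint. By induction, they contain repair value at least $(Q/4)R_{l-1}=R_l$.

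If $\tau(i)=0$, the root presents the wrong bit, so the repair has value at least $R_H$. A repair that contains the root also has value at least $R_H$. □

### B.3. From Circuits to Classifiers

*Proof of Theorem 4.5.* Choose $Q$ so large that $16\le(2Q)^{\epsilon/q}$. Then $16^H\le s^\epsilon$. Let $c_1$ be a small constant, and let $H$ be the least integer with
$$s=(2Q)^{H/q}\ge\min\{\beta/\gamma,\ c_1N\}.$$
If $c\le c_1$, then $\beta\le s\le2Qc_1N$ and $s\asymp\beta/\gamma$. Put
$$\chi^2=s/\beta,\qquad B=s^{q+1}/\beta,\qquad R=(Q/4)^H,\qquad J=\min\{K-1,\lfloor(s/\beta)^2\rfloor\}.$$

Apply Lemma B.1 to the circuit of Lemma B.2. Each query $i$ gives a signal $x^i$. Given arrays $\tau_1,\dots,\tau_J$, let $w^1,\dots,w^J$ be the corresponding vectors $w^{\rm mem}$. By Lemma B.1(b),
$$\|x^i\|^2,\ \|w^0\|^2,\ T\le CB,\qquad\sum_{y=1}^J\|w^y\|^2=JQ^H/\chi^2\le B.$$

We next create offsets that the attack cannot change. Place $J+1$ disjoint cubical patches of side $3\lceil\beta\rceil$, numbered $0,\dots,J$, at distance greater than $\beta+1$ from the circuit. Since $J\le(s/\beta)^q$, the patches and the circuit fit in a cube of side $Cs$. They therefore fit in $\Omega$ if $c_1$ is small enough.

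A patch is *lit* if the signal equals $\sqrt{B/\lceil\beta\rceil^q}$ on it. The signal is zero on unlit patches. Let $o^y$ be the vector equal to $1/\sqrt{B\lceil\beta\rceil^q}$ on the central cube of side $\lceil\beta\rceil$ in patch $y$, and zero elsewhere. For every flow, $\langle o^y,A(x,\delta)\rangle$ is $1$ if patch $y$ is lit and $0$ otherwise. Also $\|o^y\|^2=1/B$.

For $y\in[J]$ and $i\in[k]^H$, let $x^{y,i}$ be $x^i$ with patches $0$ and $y$ lit, and give it the label $y$. These examples do not depend on the arrays, and $\|x^{y,i}\|^2\le CB$. Define
$$W_y=2Q^Ho^y-w^y\quad(y\le J),\qquad W_K=w^0+(2Q^H-T+R/2)\,o^0,$$
and set all other rows to zero. Since $JQ^{2H}\le B^2$, we have $\sum_y\|W_y\|^2\le CB$.

Let $x'=A(x^{y,i},\delta)$, which is nonnegative. The score of class $y$ is at least $Q^H\ge R$. Every class other than $y$ and $K$ has a nonpositive score. Moreover,
$$\langle W_y-W_K,x'\rangle=T-\langle w^0+w^y,A(x^i,\delta)\rangle-R/2.$$
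Lemmas B.1 and B.2 now give
$$M_W(x^{y,i},y)\le-R/2\ \text{ if }\tau_y(i)=1,\qquad M_W(x^{y,i},y)\ge R/2\ \text{ if }\tau_y(i)=0.$$

The arrays are arbitrary, so every sign pattern is realized on
$$m=Jk^H=16^{-H}Js^q\ge c\,(\gamma/\beta)^\epsilon D_\beta(\gamma)$$
examples. We also have $m\ge k\ge2$. Rescale the signals by $\Psi/\sqrt{CB}$ and the weights by $\Lambda/\sqrt{CB}$. The margins then have magnitude at least
$$\frac{R}{2CB}\Lambda\Psi=\frac{8^{-H}\beta}{2Cs}\Lambda\Psi\ge c\,(\gamma/\beta)^\epsilon\gamma\Lambda\Psi.\qquad\square$$

## C. Proofs of the Applications in Section 5

*Proof of Lemma 5.1.* Suppose $P$ and $P'$ are at distance greater than $2\beta/\lambda$. The map equal to $\delta$ on $P$ and to $\delta'$ on $P'$ satisfies the constraints in (1), so (11) extends it to a flow. Since $A(x,\delta)_u$ depends on $\delta$ only through $\delta_u$, the first condition holds.

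The interpolation weights in (2) sum to at most $1$ for each $u$, and they vanish when $\|u-u'\|_\infty\ge\beta+1$. If two output pixels $u,\tilde u$ give positive weight to the same input pixel, then
$$\|u-\tilde u\|_\infty<2+\lambda q\|u-\tilde u\|_\infty,$$
so $\|u-\tilde u\|_\infty\le3$. Each input pixel is therefore used at most $4^q$ times. Jensen's inequality gives $\|A(x,\delta)_P\|^2\le4^q\|x_{P^+}\|^2$. Take $\psi(x)=2^qx$. □

*Proof of Corollary 5.2.* For the upper bound, combine Lemma 5.1 with Theorem 4.3 and integrate the tail bound. We use $r_n(ab)\le a^{q/2}r_n(b)$ for $a\ge1$. The confidence term contributes $O(n^{-1/2})$, which is absorbed when $\rho\le2^{q+1}\Lambda\Psi$. All margins have magnitude at most $2^{q+1}\Lambda\Psi$, so for larger $\rho$ the gap scales exactly as $1/\rho$. Finally, the gap never exceeds $1$.

For the lower bound, put $\bar\rho=\rho/(\Lambda\Psi)$. Since $D_\beta(1)=\beta^q\le n$, there is a smallest $\gamma\in[\beta/N,1]$ with $D_\beta(\gamma)\le n$. By the proof of (3),
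$$r_n(\beta)=\gamma\sqrt{D_\beta(\gamma)/n}.$$
Also $\beta/\gamma\le n$. Apply Theorem 4.5 with $\epsilon/2$ in place of $\epsilon$, so that $\xi\ge cn^{-\epsilon/2}$.

Let $\mathcal D$ be uniform on the $m$ examples, and let $\hat p_i$ be their empirical frequencies. Choose $W$ from the theorem with positive margin exactly where $\hat p_i>1/m$. Its loss is $1$ on the other examples. Hence
$$R_{\rm adv}(W)-\hat R_{\rm adv}(W)\ge\min\{1,\xi\gamma/\bar\rho\}\sum_i\max\{0,\hat p_i-1/m\}.$$
For $m\ge2$, the standard estimate for the mean absolute deviation of a binomial variable shows that the sum has expectation at least $c\min\{1,\sqrt{m/n}\}$. Therefore
$$\mathrm{Gap}_n\ge c\,\xi^{3/2}\min\{1,\gamma/\bar\rho\}\sqrt{D_\beta(\gamma)/n}.$$
If $\gamma\le\bar\rho$, the last two factors multiply to $r_n(\beta)/\bar\rho$. Otherwise $\gamma>\beta/N$, so $D_\beta(\gamma)=n$ and both factors equal $1$. □

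*Proof of Corollary 5.6.* Put $\bar s=\prod_ls_l$. We have $\|\Phi_\vartheta(x)\|\le\bar s\|x\|$, and $\Phi_\vartheta(x)_P$ depends only on pixels within distance $b'$ of $P$. For fixed $\vartheta$, the map $\Phi_\vartheta\circ A$ is therefore an attack of range $b+2b'$ and energy $\bar s\Psi$.

Following Long & Sedghi (2020), measure the filters by the maximum over $l$ of the operator norm of layer $l$ divided by $s_l$. The admissible filters form a unit ball of dimension at most $p$. Replacing one layer at a time gives
$$\|\Phi_\vartheta(x)-\Phi_{\vartheta'}(x)\|\le L\bar s\,\|\vartheta-\vartheta'\|\,\|x\|.$$
There is a $\gamma/(4L)$-net of this ball with at most $(12L/\gamma)^p$ elements. Rounding to it changes robust margins by at most $\gamma\Lambda\bar s\Psi/2$. Apply Lemma 4.2 at each net point. At radius $\gamma\Lambda\bar s\Psi$, the logarithmic covering number of the network margins is at most
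$$C\nu D_{b+2b'}(\gamma)\log^7(2nK/\gamma)+p\log(12L/\gamma).$$
The result follows from (T1), as in the proof of Theorem 4.3. □

## D. Proof of the Optimistic Bound

*Proof of Theorem 6.1.* We use the relative-deviation margin bound of Bartlett (1998). For any real-valued class $\mathcal G$, with probability at least $1-\eta$, every $g\in\mathcal G$ satisfies
$$\Pr\{g\le0\}\le\widehat{\Pr}\{g<\rho\}+2\sqrt{\Pr\{g\le0\}\,\Gamma_0},$$
where
$$n\Gamma_0=\sup_{|S'|=2n}\log\mathcal N_\infty(\rho/4,\mathcal G,S')+\log(4/\eta).$$
For $\mathcal G=\mathcal M$, Lemma 4.2 gives $\Gamma_0\le\Gamma$. Solving the quadratic inequality gives $\sqrt{E(W)}\le\sqrt{\hat E_\rho(W)}+2\sqrt\Gamma$. Substituting this into its right side proves the theorem. □
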